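# ON THE SAMPLE SIZES IN STOCHASTIC PROGRAMMING – NEAR-OPTIMALITY OF FIXED MARGINAL SAMPLES FOR THE WORST FIRST-STAGE COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized simple recourse problem each of the $l$ marginal distributions can be sampled separately, and the next marginal can be chosen in the light of the data. We determine, up to logarithmic factors, the least error attainable with $N\ge 2l$ such observations, for both the optimal solution and the optimal value. The compact feasible set, the compact supports and the continuous separable integrands are fixed and arbitrary. The error is taken in the worst case over the distributions and over a known first-stage term of the objective.

In this sense no sequential procedure improves on the empirical estimate with suitable fixed sample sizes by more than a factor $C\ln^3N$. For concave generalized simple recourse the factor is $C\ln^2(3l)$, and the error is given by an explicit Gaussian width. For one particular first-stage term, sequential sampling can gain a power of $l$.

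**Key words:** stochastic programming, generalized simple recourse, empirical estimates, sequential sampling, minimax risk, Gaussian width.

## 1. Introduction

Let

- $X$ be a nonempty compact subset of a Euclidean space,
- $Z_1,\dots,Z_l$ be nonempty compact subsets of $\mathbb R$,
- $\varphi_i(x,z_i)$, $i=1,\dots,l$, be continuous functions on $X\times Z_i$,
- $g(x)$ be a continuous function on $X$, called the first-stage term,
- $F=(F_1,\dots,F_l)$, where $F_i$ is the distribution of a random variable $\xi_i$ with values in $Z_i$.

We consider the following problem. Find
$$v(g,F)=\max_{x\in X}\Phi_{g,F}(x),\qquad \Phi_{g,F}(x)=g(x)+\sum_{i=1}^l E_{F_i}\varphi_i(x,\xi_i). \tag{1}$$

Kaňková [8] reduced the generalized simple recourse problem to the form (1). Since only the marginals enter, she replaced each $F_i$ by an empirical distribution with its own sample size $N_i$, and she bounded the resulting error of the optimal value. This raises three questions. How should $N$ observations be divided among the marginals? Is there a better estimate than the empirical one? What is gained by deciding the division while the data arrive?

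A *sequential procedure* knows $X$, $Z_i$, $\varphi_i$ and $g$. In each of $N$ steps it chooses an index $i$, using the earlier observations and its own randomization, and receives a new independent observation from $F_i$. It then returns a point $\hat x\in X$ or a number $\hat v$. With the infima taken over all such procedures, we define
$$R_s(N)=\sup_g\,\inf\,\sup_F E\big[v(g,F)-\Phi_{g,F}(\hat x)\big],\qquad R_v(N)=\sup_g\,\inf\,\sup_F E\big|\hat v-v(g,F)\big|. \tag{2}$$

The aim of this paper is to determine both risks up to logarithmic factors, for every choice of $X$, $Z_i$, $\varphi_i$ and every $N\ge2l$ (Theorems 1 and 2). Up to these factors, both are attained by the empirical estimate with sample sizes that depend neither on the data nor on $g$.

REMARKS. 1. In (2) the procedure is chosen after $g$. It has to solve one known problem and need not estimate the objective on all of $X$.

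2. Stability bounds such as those of [8] hold uniformly in $g$, so (2) is the natural standard for them. The supremum over $g$ cannot be omitted, and some logarithmic factor is necessary. Both facts are shown in Section 5.

3. The main work is the lower bound. We construct $g$ so that only a few random families of decisions remain competitive. One of the families may contain a distinctly better decision, but a procedure cannot notice this before it has sampled the relevant marginals thoroughly. A fixed point argument spreads the families over the marginals so that the budget does not suffice.

## 2. Auxiliary definitions and lemmas

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $G$ for a standard Gaussian vector in $\mathbb R^d$, $\gamma_d$ for its law, and $\mu$ for the uniform law on $\{-1,1\}^d$. We put
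$$L=\ln(3d),\qquad w(A)=E\max_{y\in A}\langle y,G\rangle\quad\text{for compact }A\subset\mathbb R^d .$$
The symbols $\mathrm{KL}$ and $I$ denote relative entropy and mutual information. Besides the chain rule and the inequalities of Hoeffding and Pinsker, we use the following standard facts (see [3]).

- **(F1)** If $A$ is finite and $\|y\|\le\rho$ on $A$, then $w(A)\le\rho\sqrt{2\ln|A|}$, and $\max_A\langle y,G\rangle$ has variance at most $\rho^2$.
- **(F2)** If the points of $A$ have mutual distances at least $r$, then $w(A)\ge cr\sqrt{\ln|A|}$ (Sudakov).
- **(F3)** If $\|y(x)-y(x')\|\le\|\tilde y(x)-\tilde y(x')\|$ for all $x,x'\in X$, then $w(y(X))\le w(\tilde y(X))$ (Sudakov–Fernique).
- **(F4)** $\int f\,d\nu\le \mathrm{KL}(\nu\|\nu')+\ln\int e^f d\nu'$ for probability measures $\nu,\nu'$ and bounded $f$.

The first lemma is a form of Dudley's chaining argument.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that every compact $U\subset\mathbb R^d$ with at least two points has a finite subset $A$ satisfying*
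$$w(A)>c_0\operatorname{diam}(A)\sqrt{\ln|A|}\qquad\text{and}\qquad w(A)>c_0\,w(U)/L. \tag{3}$$

*Proof.* Put $r_j=2^{-j}\operatorname{diam}U$. Let $P_0$ consist of one point of $U$. For $j\ge1$ let $P_j$ be a maximal subset of $U$ with mutual distances at least $r_j$. Give each point of $P_j$ a parent in $P_{j-1}$ at distance at most $2r_j$. Let $A_j\subset P_j$ be a largest set of points with a common parent. Then $\operatorname{diam}A_j\le4r_j$ and $|P_j|\le|P_{j-1}||A_j|$.

Let $J$ be the least integer with $2^J\ge6\sqrt d$, and put $b=\max_{1\le j\le J}r_j\sqrt{\ln|A_j|}$. For $j\le J$ we have $\ln|P_j|\le\sum_{i=1}^j b^2/r_i^2\le2b^2/r_j^2$. Approximate each point of $U$ by a point of $P_J$ and follow the parents. By (F1),
$$w(U)\le\sum_{j=1}^J2r_j\sqrt{2\ln|P_j|}+r_J\sqrt d\le4Jb+r_0/6 .$$
Two points at distance $r_0$ show that $w(U)\ge r_0/\sqrt{2\pi}>r_0/3$. Hence $b\ge w(U)/(8J)$. Since $J\le CL$, (F2) gives (3) for the set $A_j$ at which $b$ is attained. ∎

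DEFINITION. A finite set satisfying the first inequality in (3) is called *regular*. A regular set has at least two points.

For $0<\alpha\le1$ put $\tau(t)=\max(-1,\min(1,\alpha t))$. Let $K$ be the kernel that turns $z\in\mathbb R^d$ into independent signs $s_1,\dots,s_d$ with means $\tau(z_1),\dots,\tau(z_d)$. Clearly $\gamma_dK=\mu$. The next lemma is a strong data processing inequality in the sense of [1].

**Lemma 2.** *For every probability measure $\nu$ on $\mathbb R^d$,*
$$\mathrm{KL}(\nu K\|\mu)\le2\alpha^2\,\mathrm{KL}(\nu\|\gamma_d).$$

*Proof.* Let $d=1$ and $b=\int\tau\,d\nu$. The left side is at most the $\chi^2$-divergence, which equals $b^2$. The variable $\tau(G)$ is symmetric and $|\tau(G)|\le\alpha|G|$, so $Ee^{t\tau(G)}\le e^{t^2\alpha^2/2}$. By (F4), $tb\le \mathrm{KL}(\nu\|\gamma_1)+t^2\alpha^2/2$. The choice $t=b/\alpha^2$ proves the claim.

For general $d$, expand both sides by the chain rule. Given $z_1,\dots,z_{k-1}$, the sign $s_k$ is independent of $s_1,\dots,s_{k-1}$. By convexity, the $k$-th term on the left does not decrease if we condition on $z_1,\dots,z_{k-1}$ instead of $s_1,\dots,s_{k-1}$. The case $d=1$ then applies to each term. ∎

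Now let $A\subset\mathbb R^d$ be finite with $|A|\ge2$. Put
$$w=w(A),\qquad r=\operatorname{diam}A,\qquad H=\ln|A|,\qquad\beta=4H/w .$$
Let $q_z$ be the law on $A$ with weights proportional to $e^{\beta\langle y,z\rangle}$, and let $\bar y(z)$ be its mean. Given $G$, draw $\mathbf y$ from $q_G$ and, independently, draw $s$ by the kernel $K$. With $z_{-k}$ denoting $z$ without its $k$-th coordinate, define
$$\delta_k(z)=E\big[G_k\,\bar y_k(G)\mid G_{-k}=z_{-k}\big].$$

**Lemma 3.** *We have $0\le\delta_k\le r$ and $3w/4\le\sum_kE\delta_k(G)\le w$. Moreover,*
$$I(\mathbf y;s_k\mid G_{-k}=z_{-k})\le2\alpha^2\beta\,\delta_k(z).$$

*Proof.* The function $\bar y_k$ is nondecreasing in $z_k$, because its derivative is $\beta$ times a variance. Its values lie in an interval of length $r$. This gives the first claim.

The entropy of $q_z$ is at most $H$, so
$$\max_A\langle y,z\rangle-H/\beta\le\langle\bar y(z),z\rangle\le\max_A\langle y,z\rangle .$$
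Taking expectations gives the second claim.

Finally, let $G'$ be obtained from $G$ by replacing $G_k$ with an independent copy, and condition on $G_{-k}=z_{-k}$. By convexity and symmetry,
$$I(\mathbf y;G_k)\le E\,\mathrm{KL}(q_G\|q_{G'})=\frac\beta2E\big[(G_k-G_k')(\bar y_k(G)-\bar y_k(G'))\big]=\beta\delta_k(z).$$
Lemma 2, applied to the conditional law of $G_k$ given $\mathbf y$, yields $I(\mathbf y;s_k)\le2\alpha^2I(\mathbf y;G_k)$. ∎

DEFINITION. The *profile* of $A$ is the probability vector $p(A)$ with $p_k(A)$ proportional to $E\delta_k(G)$. It does not depend on $\alpha$. By dominated convergence it depends continuously on the points of $A$, as long as they remain distinct.

A *decision tree* reads coordinates of $s$ one at a time, each at most once, and chooses the next coordinate according to the values already read. Its nodes are subcubes of $\{-1,1\}^d$. A *randomized* tree is a tree drawn at random independently of $s$. We write $\pi_k$ for the probability that $s_k$ is read **when $s$ has the law $\mu$**.

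**Lemma 4.** *Let $\eta>0$, $\alpha^2L\le\eta$ and $r\le2\eta w$. If $Q$ is the leaf containing $s$ in a nonrandomized decision tree, then*
$$I(\mathbf y;Q)\le16\alpha^2H\Big(2\eta+\sum_kp_k(A)\pi_k\Big).$$

*Proof.* By the chain rule, $I(\mathbf y;Q)$ is the sum of $\mu(O)\,I(\mathbf y;s_k\mid s\in O)$ over the inner nodes $O$, where $k$ is the coordinate read at $O$.

The event $\{s\in O\}$ depends only on $s_{-k}$. Given this event, $s_k$ is independent of $G_{-k}$, so conditioning also on $G_{-k}$ cannot decrease the mutual information. Given $G_{-k}$, the pair $(\mathbf y,s_k)$ is independent of $s_{-k}$. Let $S_k$ be the event that $s_k$ is read. It is the disjoint union of the nodes that read $s_k$. Hence Lemma 3 gives
$$I(\mathbf y;Q)\le2\alpha^2\beta\sum_kE\big[1_{S_k}(s)\,\delta_k(G)\big]. \tag{4}$$

Let $\nu$ have density proportional to $\delta_k+r/d$ with respect to $\gamma_d$. This density is at most $d+1$, so $\mathrm{KL}(\nu\|\gamma_d)\le L$. By Lemma 2, $\mathrm{KL}(\nu K\|\mu)\le2\eta$. Then (F4) with $f=1_{S_k}$ gives $\nu K(S_k)\le2\eta+2\pi_k$. Consequently,
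$$E[1_{S_k}\delta_k]\le\nu K(S_k)\,(E\delta_k+r/d)\le(2\eta+2\pi_k)E\delta_k+r/d .$$
The sum in (4) is therefore at most $2w\big(2\eta+\sum_kp_k(A)\pi_k\big)$. It remains to use $\beta w=4H$. ∎

The next lemma uses a random code, as in the soft covering lemma of Wyner [11] and its high-probability form [5]. Random sets were used against query algorithms in [7]. For finite $Y\subset\mathbb R^d$ put $M_Y(s)=\max_{y\in Y}\langle y,s\rangle$.

**Lemma 5.** *There are absolute constants $\eta_0\in(0,1/2)$ and $C_1>0$ with the following property. Let $0<\eta\le\eta_0$, let $A$ be regular with $\|y\|\le\rho$ on $A$, and let*
$$\rho\sqrt L/\eta\le\Delta\le w(A)\sqrt{\eta/L}. \tag{5}$$
*Then there exist a nonempty $Y\subset A$ and a law $\mu'$ on $\{-1,1\}^d$ such that*

1. $\mu\{M_Y>\Delta/8\}\le\eta/d$,
2. $\mu'\{M_Y<\Delta/4\}\le\eta$,
3. *every randomized decision tree that accepts or rejects at its leaves satisfies*
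$$P_\mu(\text{accept})-P_{\mu'}(\text{accept})\le C_1\Big(\eta+\sum_kp_k(A)\pi_k\Big).$$

*Proof.* Construct $(G,\mathbf y,s)$ with $\alpha=\Delta/w$, and put $\kappa=\alpha^2H$. By (5), $\alpha^2L\le\eta$ and $r\le2\rho\le2\eta w$, so Lemma 4 applies. From (F1), (5) and regularity we obtain
$$H\ge\kappa\ge\frac{\Delta^2}{2\rho^2}\ge\frac L{2\eta^2},\qquad\frac{\Delta^2}{r^2}\ge c_0^2\kappa. \tag{6}$$

*Step 1: $\langle\mathbf y,s\rangle$ is usually large.* With $\tau$ applied coordinatewise, write
$$\langle\mathbf y,s\rangle=\Delta-\alpha\big[M_A(G)-\langle\mathbf y,G\rangle\big]+\zeta,$$
$$\zeta=\alpha\big(M_A(G)-w\big)+\langle\mathbf y,\tau(G)-\alpha G\rangle+\langle\mathbf y,s-\tau(G)\rangle .$$
By the definition of $q_G$, the square bracket exceeds $w/2$ with probability at most $|A|e^{-\beta w/2}=e^{-H}\le2\eta^2$.

Each of the three terms of $\zeta$ has second moment at most $\rho^2$. For the first this is (F1). For the second it follows from
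$$E\|\tau(G)-\alpha G\|^2\le d\alpha^2e^{-1/(2\alpha^2)}\le de^{-L}\le1 .$$
For the third it follows by conditioning on $(G,\mathbf y)$. Chebyshev's inequality gives $P(|\zeta|>\Delta/4)\le144\eta^2$. Therefore
$$P\big(\langle\mathbf y,s\rangle<\Delta/4\big)\le146\eta^2. \tag{7}$$

*Step 2: choice of $Y$.* Put
$$b=c_0^2/2048,\qquad B=e^{1+b\kappa},\qquad T=\lceil B^2d/\eta^2\rceil .$$
If $\eta_0$ is small enough, (6) gives $\ln T\le3b\kappa$. Let $y^1,\dots,y^T$ be independent copies of $\mathbf y$, and set
$$Y=\{y^1,\dots,y^T\},\qquad\mu'=\frac1T\sum_{t=1}^TP(s\in\cdot\mid\mathbf y=y^t).$$

For a subcube $Q$ put $\ell_Q(y)=P(s\in Q\mid\mathbf y=y)/\mu(Q)$, so that $E\ell_Q(\mathbf y)=1$. Hoeffding's inequality for the variables $\min(\ell_Q(y^t),B)$ shows that
$$\frac{\mu'(Q)}{\mu(Q)}\ge1-E\big(\ell_Q(\mathbf y)-B\big)_+-\eta \tag{8}$$
fails with probability at most $e^{-2T\eta^2/B^2}\le e^{-2d}$. There are $3^d$ subcubes, and $3^de^{-2d}<1/2$.

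By (7) and Markov's inequality, $\mu'\{M_Y<\Delta/4\}\le292\eta^2$ with probability at least $1/2$. We can therefore fix $y^1,\dots,y^T$ so that this inequality holds and (8) holds for all subcubes. For $\eta_0\le1/292$ we obtain Assertion 2.

*Step 3: Assertion 1.* Write $y^t=y^1+(y^t-y^1)$. By Hoeffding's inequality and (6),
$$\mu\{M_Y>\Delta/8\}\le e^{-\Delta^2/(512\rho^2)}+Te^{-\Delta^2/(512r^2)}\le e^{-L/(512\eta^2)}+e^{-bL/(2\eta^2)} .$$
This is at most $\eta/d$ if $\eta_0$ is small enough.

*Step 4: Assertion 3.* Both sides are affine in the law of the tree, so we may assume that the tree is nonrandomized. For $t\ge0$ we have $(t-B)_+(\ln B-1)\le t\ln t-t+1$. Also, with the sum taken over the leaves,
$$\sum_Q\mu(Q)\,E\big[\ell_Q\ln\ell_Q-\ell_Q+1\big]=I(\mathbf y;Q).$$
Hence (8) gives
$$P_\mu(\text{accept})-P_{\mu'}(\text{accept})\le\sum_Q\big(\mu(Q)-\mu'(Q)\big)_+\le\eta+\frac{I(\mathbf y;Q)}{b\kappa}.$$
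Lemma 4 completes the proof, with $C_1=1+32/b$. ∎

## 3. Risk studies

We return to problem (1).

DEFINITION. A *configuration* $\mathcal C$ of size $m=(m_1,\dots,m_l)$, $m_i\ge1$, is a list of pairs $(a_{ij},b_{ij})\in Z_i\times Z_i$, $j=1,\dots,m_i$, $i=1,\dots,l$. Put $d=\sum_im_i$. For $t\in(0,\infty)^l$ define $y^t:X\to\mathbb R^d$ and $w_{\mathcal C}(t)$ by
$$y^t_{ij}(x)=\frac{\varphi_i(x,b_{ij})-\varphi_i(x,a_{ij})}{2\sqrt{m_it_i}},\qquad w_{\mathcal C}(t)=w\big(y^t(X)\big).$$
With $\lambda$ running over the positive probability vectors in $\mathbb R^l$, put
$$W(\mathcal C)=\inf_\lambda w_{\mathcal C}(\lambda),\qquad D(\mathcal C)=\inf_\lambda\max_{x\in X}\|y^\lambda(x)\| .$$

Let $\Gamma[m]$ be the supremum of $w_{\mathcal C}(m)$ over all configurations of size $m$. Explicitly,
$$\Gamma[m]=\sup_{a_{ij},b_{ij}\in Z_i}E\max_{x\in X}\sum_{i=1}^l\frac1{2m_i}\sum_{j=1}^{m_i}G_{ij}\big[\varphi_i(x,b_{ij})-\varphi_i(x,a_{ij})\big].$$
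Let $o_i(x)$ be half the difference between the maximum and the minimum of $\varphi_i(x,\cdot)$ on $Z_i$. The risks will be expressed by
$$\Gamma(N)=\min\Big\{\Gamma[m]:\ \sum_im_i\le N\Big\},\qquad V=\max_{x\in X}\sum_io_i(x). \tag{9}$$

The *empirical estimate* solves (1) with each $F_i$ replaced by the empirical distribution of $N_i$ observations. Its error is bounded by the usual symmetrization argument.

**Lemma 6.** *Let $N\ge2l$. There are sample sizes $N_i\ge1$ with $\sum_iN_i\le N$ such that, for all $g$ and $F$, the empirical solution $\hat x$ and the empirical optimal value $\hat v$ satisfy*
$$E\big[v(g,F)-\Phi_{g,F}(\hat x)\big]\le11\,\Gamma(N),\qquad E|\hat v-v(g,F)|\le22\,\Gamma(N)+2V/\sqrt N .$$

*Proof.* Let $U(x)$ be the empirical objective minus the true one. For sample sizes $m_i$, introduce an independent second sample and symmetrize by random signs. Replacing the signs by Gaussian variables costs a factor $\sqrt{\pi/2}$, by Jensen's inequality. Thus $E\max_X(\pm U)\le\sqrt{2\pi}\,\Gamma[m]$. The same bound holds for all sample sizes $N_i\ge m_i$, because a sample mean is the average of the means of its subsamples of size $m_i$.

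Let $m^\circ$ attain $\Gamma(N)$ and put $m_i=\lceil m_i^\circ/4\rceil$. Any configuration of size $m$ can be extended to size $m^\circ$ by pairs with $a_{ij}=b_{ij}$. Hence (F3) gives $\Gamma[m]\le4\Gamma(N)$.

Let $x^\circ$ attain $V$, and put
$$N_i=m_i+\lfloor No_i(x^\circ)/(4V)\rfloor ,$$
with the second term omitted if $V=0$. Then $\sum_iN_i\le N/4+l+N/4\le N$. Moreover,
$$E\max_X(\pm U)\le11\,\Gamma(N),\qquad EU(x^\circ)^2\le\sum_io_i(x^\circ)^2/N_i\le4V^2/N .$$
If $x^*$ solves (1), the loss of $\hat x$ is at most $U(\hat x)-U(x^*)$, and $EU(x^*)=0$. Finally, $|\hat v-v(g,F)|\le\max U-\min U+|U(x^\circ)|$. ∎

For the lower bounds, fix a configuration, a positive probability vector $\lambda$ and a number $n>0$. Put $\sigma_i=\sqrt{m_i/(n\lambda_i)}$. For $s\in\mathbb R^d$ with $|\sigma_is_{ij}|\le1$, define $F^s_i$ as follows. Choose $j\in\{1,\dots,m_i\}$ uniformly, draw a sign with mean $\sigma_is_{ij}$, and return $b_{ij}$ if the sign is $+1$ and $a_{ij}$ otherwise. We may let the procedure see both $j$ and the sign. For
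$$g_0(x)=-\sum_i\frac1{2m_i}\sum_j\big[\varphi_i(x,a_{ij})+\varphi_i(x,b_{ij})\big]$$
a direct calculation gives
$$\sqrt n\,\Phi_{g_0,F^s}(x)=\langle y^\lambda(x),s\rangle. \tag{10}$$
We shall also use that the relative entropy of a fair sign with respect to a sign with mean $\theta$ equals $-\frac12\ln(1-\theta^2)$. This is at most $\theta^2$ when $\theta^2\le1/2$.

The next lemma is a change-of-measure bound of a familiar kind (compare [6]).

**Lemma 7.** *Let $N\ge d$. Then $R_v(N)\ge cD(\mathcal C)/\sqrt N$. If there is $x_0\in X$ with $\varphi_i(x_0,\cdot)=0$ for all $i$, the same bound holds for $R_s(N)$.*

*Proof.* We may assume $D=D(\mathcal C)>0$. Take $g=g_0$ and any procedure. Let $\nu_i$ be its expected number of observations of the $i$-th marginal when all signs are fair. Put $\lambda_i=\frac12(\nu_i/N+m_i/d)$ and $n=64N$, so that $\sigma_i^2\le1/32$. Choose $x$ with $\|y^\lambda(x)\|\ge D$, and put $s=y^\lambda(x)/\|y^\lambda(x)\|$.

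Let $P_0$, $P_s$, $P_{-s}$ be the laws of the whole run under $F^0$, $F^s$, $F^{-s}$. By the chain rule,
$$\mathrm{KL}(P_0\|P_{\pm s})\le\sum_{i,j}\frac{\nu_i}{m_i}\sigma_i^2s_{ij}^2\le\frac{2N}n=\frac1{32}.$$
By Pinsker's inequality, any two of the three laws have total variation distance at most $1/4$.

By (10), the optimal values under $F^0$ and $F^s$ differ by at least $D/\sqrt n$. If $y^\lambda(x_0)=0$, the losses of any $\hat x$ under $F^s$ and $F^{-s}$ add up to at least $D/\sqrt n$. In each case the two expected losses add up to at least $\frac34D/\sqrt n$. ∎

We can now prove the central assertion.

**Lemma 8.** *For every configuration $\mathcal C$ with $d\le N$ pairs,*
$$\min\big(R_s(N),R_v(N)\big)\ge\frac{c\,W(\mathcal C)}{\sqrt N\,\ln^2(3d)} .$$

*Proof.* When treating $R_s$, we first replace $\varphi_i(x,z)$ by $\varphi_i(x,z)-\varphi_i(x_0,z)$ for some $x_0\in X$. This changes neither $R_s$ nor $W=W(\mathcal C)$, and it makes Lemma 7 applicable. We may assume $W>0$. Then $D=D(\mathcal C)>0$ as well. Put
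$$\eta=\min\big(\eta_0,\ 200^{-2},\ 1/(14C_1)\big),\qquad\Delta=c_0\sqrt\eta\;WL^{-3/2},\qquad\rho=4D .$$
If $\rho\sqrt L>\eta\Delta$, then $D\ge cW/L^2$ and Lemma 7 gives the assertion. We therefore assume $\rho\sqrt L\le\eta\Delta$.

*Step 1: choice of the weights.* Choose $\lambda^0$ with $\max_X\|y^{\lambda^0}\|\le2D$. For $q$ in the probability simplex of $\mathbb R^l$ put
$$\lambda(q)=\tfrac13\big(q+\lambda^0+m/d\big).$$
Then $\|y^{\lambda(q)}\|\le\rho$ on $X$.

By Lemma 1, for each $q$ there is a finite $X'\subset X$, mapped injectively by $y^{\lambda(q)}$, whose image is regular and has width greater than $c_0W/L$. These properties of $X'$ persist in a neighbourhood of $q$. Cover the simplex by finitely many such neighbourhoods, with corresponding sets $X_a$, and take a continuous partition of unity $\chi_a$ subordinate to the cover. The map
$$q\mapsto\Big(\sum_a\chi_a(q)\sum_{j=1}^{m_i}p_{ij}\big(y^{\lambda(q)}(X_a)\big)\Big)_{i=1}^l$$
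is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $q$.

Fix $\lambda=\lambda(q)$ and write $y=y^\lambda$. By Carathéodory's theorem there are at most $l$ regular sets $A_a\subset y(X)$ with $w(A_a)>c_0W/L$, and weights $\omega_a\ge0$ with sum one, such that
$$\sum_a\omega_a\sum_jp_{ij}(A_a)=q_i\le3\lambda_i,\qquad i=1,\dots,l. \tag{11}$$

*Step 2: choice of the first-stage term.* Each $A_a$ satisfies (5). Let $Y_a$ and $\mu_a$ be the set and the law given by Lemma 5, and put $Y=\bigcup_aY_a$. Since $l\le d$,
$$\mu\{M_Y>\Delta/8\}\le\eta,\qquad\mu_a\{M_Y<\Delta/4\}\le\eta\quad\text{for every }a. \tag{12}$$
Put $n=N/\eta^3$, so that $\sigma_i^2\le3d/n\le1/2$. With $\operatorname{dist}_1$ denoting the $\ell_1$-distance, define
$$g(x)=g_0(x)-n^{-1/2}\operatorname{dist}_1\big(y(x),\operatorname{conv}Y\big). \tag{13}$$
By (10), for $s\in\{-1,1\}^d$,
$$\sqrt n\,\Phi_{g,F^s}(x)=\langle y(x),s\rangle-\operatorname{dist}_1\big(y(x),\operatorname{conv}Y\big),\qquad\sqrt n\,v(g,F^s)=M_Y(s).$$

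Suppose that some procedure has expected loss at most $\Delta/(200\sqrt n)$ under each of these $F^s$. We shall derive a contradiction. This will prove the lemma, because $\Delta/(200\sqrt n)=cW/(\sqrt N L^{3/2})$.

*Step 3: simulation by a decision tree.* Fix $(i,j)$ and put $J_i=\lfloor\eta^2/\sigma_i^2\rfloor$. Let $P_\pm$ be the law of $J_i$ independent signs with mean $\pm\sigma_i$. Comparing both laws with fair signs by Pinsker's inequality, we see that their total variation distance $\varepsilon$ is at most $2\eta$. We can write $P_\pm=(1-\varepsilon)P_*+\varepsilon P'_\pm$ with suitable probability measures $P_*$, $P'_+$, $P'_-$.

The tree prepares the first $J_i$ signs belonging to $(i,j)$ as follows. With probability $1-\varepsilon$ it draws them from $P_*$ without reading $s_{ij}$. Otherwise it reads $s_{ij}$ and draws them from $P'_{s_{ij}}$. It then runs the procedure. If more than $J_i$ signs are required for $(i,j)$, it reads $s_{ij}$, unless it has already done so, and generates the further signs with the correct mean. For every $s$, the simulated run has exactly the law of a run under $F^s$.

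If the procedure returns $\hat v$, the tree puts $\hat M=\sqrt n\,\hat v$. If it returns $\hat x$, the tree selects each coordinate independently with probability $\eta$, reads the selected coordinates, and puts
$$\hat M=\frac1\eta\sum_{(i,j)\text{ selected}}y_{ij}(\hat x)s_{ij}-\operatorname{dist}_1\big(y(\hat x),\operatorname{conv}Y\big).$$
Given $s$ and $\hat x$, this has mean $\sqrt n\,\Phi_{g,F^s}(\hat x)$ and standard deviation at most $\rho/\sqrt\eta\le\sqrt\eta\,\Delta\le\Delta/200$.

In both cases $E|\hat M-M_Y(s)|\le\Delta/100$ for every $s$. Hence $|\hat M-M_Y(s)|<\Delta/16$ with probability at least $0.84$. Let the tree accept when $\hat M\le3\Delta/16$. By (12),
$$P_\mu(\text{accept})-P_{\mu_a}(\text{accept})\ge0.68-2\eta>1/2\quad\text{for every }a. \tag{14}$$

*Step 4: the tree reads too little.* Let $\nu_i$ be the expected number of observations of the $i$-th marginal when $s$ has the law $\mu$. Then $\sum_i\nu_i=N$, and the expected number of signs required for $(i,j)$ is $\nu_i/m_i$. By Markov's inequality,
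$$\pi_{ij}\le2\eta+\eta+\frac{\nu_i}{m_i}\cdot\frac{\sigma_i^2}{\eta^2}=3\eta+\frac{\eta\,\nu_i}{N\lambda_i}.$$
Together with (11) this gives
$$\sum_a\omega_a\sum_{i,j}p_{ij}(A_a)\pi_{ij}\le6\eta .$$
By Assertion 3 of Lemma 5, the $\omega$-average of the left side of (14) is at most $7C_1\eta\le1/2$. This contradicts (14). ∎

In the definition of $\Gamma(N)$ the configuration is chosen after the sample sizes. The last lemma provides one configuration that is unfavourable for all divisions of the budget.

**Lemma 9.** *Let $N\ge2l$. There is a configuration $\mathcal C$ with at most $N$ pairs such that*
$$W(\mathcal C)\ge c\sqrt N\,\Gamma(N)/\ln N .$$

*Proof.* We may assume $\Gamma(N)>0$. Put $\Gamma'=\Gamma(N)/(2+2\ln N)$. For a vector $t$ and an index set $B$ write $t(B)=\sum_{i\in B}t_i$. We construct integer vectors $t^1=(1,\dots,1),t^2,\dots$ as follows.

If $\sum_it^a_i\le N$, choose a configuration $\mathcal C^a$ of size $t^a$ with $w_{\mathcal C^a}(t^a)\ge\Gamma(N)/2$. Let $x^a(G)$ be a measurable maximizer in the definition of this width, and put
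$$e_i^a=E\sum_jy^{t^a}_{ij}\big(x^a(G)\big)G_{ij},\qquad\text{so that}\qquad\sum_ie^a_i\ge\Gamma(N)/2 .$$
Order the indices so that $e_i^a/t_i^a$ is nonincreasing, and let $B_i$ be the initial segment ending with $i$. Since $\sum_it^a_i/t^a(B_i)\le1+\ln N$, some $i$ satisfies $e_i^a/t_i^a\ge\Gamma'/t^a(B_i)$. Denoting this segment by $B^a$, we have
$$e_i^a\ge\Gamma'\,t_i^a/t^a(B^a)\qquad\text{for all }i\in B^a. \tag{15}$$
The vector $t^{a+1}$ is obtained by doubling the coordinates in $B^a$.

We stop at the first vector $t^*$ whose sum exceeds $N$. This sum is at most $2N$, and therefore $\sum_at^a(B^a)\le2N$.

Let $\tilde B^a\subset B^a$ consist of the indices doubled for the last time in step $a$. For $i\in\tilde B^a$, let $\mathcal C$ use the pairs of $\mathcal C^a$, so that $m_i=t_i^a=t_i^*/2$. For an index that was never doubled, use one arbitrary pair. The size $m$ is dominated by the vector preceding $t^*$, so $\mathcal C$ has at most $N$ pairs. Moreover,
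$$\sum_am(\tilde B^a)\ge(N-l)/2\ge N/4 .$$

Let $\lambda$ be any positive probability vector, and put $S=\{i:N\lambda_i\le8m_i\}$. The indices outside $S$ have total size at most $N/8$. Hence $\sum_am(\tilde B^a\cap S)\ge N/8$, and some $a$ satisfies $m(\tilde B^a\cap S)\ge t^a(B^a)/16$.

By Jensen's inequality, omitting the terms with $i\notin\tilde B^a\cap S$ does not increase $w_{\mathcal C}(N\lambda)$. The remaining terms belong to $\mathcal C^a$, and we insert $x=x^a(G)$. By (15),
$$\frac{w_{\mathcal C}(\lambda)}{\sqrt N}=w_{\mathcal C}(N\lambda)\ge\sum_{i\in\tilde B^a\cap S}e_i^a\sqrt{\frac{m_i}{N\lambda_i}}\ge\frac{\Gamma'}{16\sqrt8}.$$
Since $\lambda$ was arbitrary, the lemma follows. ∎

## 4. Minimax results

**Theorem 1.** *Let $X$, $Z_i$, $\varphi_i$ be as in Section 1, let $N\ge2l$, and let $\Gamma(N)$, $V$ be defined by (9). Then the risks (2) satisfy*
$$\frac c{\ln^3N}\,\Gamma(N)\le R_s(N)\le C\,\Gamma(N),$$
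$$\frac c{\ln^3N}\Big(\Gamma(N)+\frac V{\sqrt N}\Big)\le R_v(N)\le C\Big(\Gamma(N)+\frac V{\sqrt N}\Big),$$
*with absolute constants $c,C>0$. Both upper bounds are achieved by the empirical estimate with nonrandom sample sizes independent of $g$ and $F$.*

*Proof.* The upper bounds are Lemma 6. Lemmas 8 and 9 show that both risks are at least $c\,\Gamma(N)/\ln^3N$.

Let $x^\circ$ attain $V$. Take the configuration of size $(1,\dots,1)$ whose $i$-th pair consists of a minimizer and a maximizer of $\varphi_i(x^\circ,\cdot)$. By the Cauchy–Schwarz inequality, $\|y^\lambda(x^\circ)\|\ge V$ for every $\lambda$. Lemma 7 then gives
$$R_v(N)\ge cV/\sqrt N, \tag{16}$$
which completes the proof. ∎

Under the assumptions of [8, Lemma 1], the value of the $i$-th second-stage problem has the form
$$\varphi_i(x,z_i)=h_i\big(z_i-f_i(x)\big), \tag{17}$$
where $f_i$ is continuous. If $h_i$ is concave, then $\varphi_i(x,\cdot)-\varphi_i(x',\cdot)$ is monotone for all $x,x'$. The same holds for random prices, $\varphi_i(x,z_i)=f_i(x)z_i$. In these cases the answer becomes explicit, and the logarithmic factor does not depend on $N$.

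**Theorem 2.** *Let the assumptions of Theorem 1 hold. Suppose, in addition, that*

1. *$Z_i=[a_i,b_i]$ for $i=1,\dots,l$,*
2. *$\varphi_i(x,\cdot)-\varphi_i(x',\cdot)$ is monotone on $Z_i$ for all $x,x'\in X$ and all $i$.*

*Put $u_i(x)=\frac12[\varphi_i(x,b_i)-\varphi_i(x,a_i)]$ and*
$$W=\inf\Big\{E\max_{x\in X}\sum_{i=1}^l\frac{u_i(x)G_i}{\sqrt{\lambda_i}}\ :\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\}. \tag{18}$$
*Then*
$$\frac{cW}{\sqrt N\ln^2(3l)}\le R_s(N)\le\frac{CW}{\sqrt N},\qquad\frac{c(W+V)}{\sqrt N\ln^2(3l)}\le R_v(N)\le\frac{C(W+V)}{\sqrt N}.$$
*The upper bounds are again achieved by the empirical estimate with nonrandom sample sizes independent of $g$ and $F$.*

*Proof.* Let $\mathcal C_0$ consist of the $l$ pairs $(a_i,b_i)$. Then $W=W(\mathcal C_0)$, and the lower bounds follow from Lemma 8 and (16).

By Assumption 2, the increment of $\varphi_i(x,\cdot)-\varphi_i(x',\cdot)$ between any two points of $Z_i$ is at most $2|u_i(x)-u_i(x')|$ in absolute value. Given $\lambda$, put $m_i=\lceil N\lambda_i/2\rceil$. Then $\sum_im_i\le N$, and (F3) gives
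$$\Gamma[m]\le w_{\mathcal C_0}(m)\le\sqrt{2/N}\;w_{\mathcal C_0}(\lambda).$$
Hence $\Gamma(N)\le W\sqrt{2/N}$, and Lemma 6 applies. ∎

REMARKS. 1. The minimization in (18) is a convex problem, since the expectation is convex and nondecreasing in the variables $\lambda_i^{-1/2}$. For the optimal solution it suffices to take $N_i=\lceil N\lambda_i/2\rceil$ with a nearly optimal $\lambda$.

2. Consider ordinary simple recourse. Here $X$ is a polytope, the $f_i$ are affine, and $h_i$ in (17) is concave and linear on each half-line. If $f_i(X)\subset Z_i$, then $u_i$ and $g_0$ are affine, and the function (13) is concave and piecewise linear. The lower bound in terms of $W$ is then attained by two-stage *linear* programs.

For a linear objective, the first-stage term can be replaced by a restriction of the feasible set.

COROLLARY 1. *Let $X\subset\mathbb R^l$ be compact and nonempty, let $N\ge l$, and let $W$ be given by (18) with $u_i(x)=x_i$. There is a nonempty compact $X'\subset X$ with the following property. For every sequential procedure that makes $N$ observations of signs with unknown means $\theta_1,\dots,\theta_l$ and returns $\hat x\in X'$, there is $\theta\in[-1,1]^l$ such that*
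$$E\Big[\max_{x\in X'}\langle x,\theta\rangle-\langle\hat x,\theta\rangle\Big]\ge\frac{cW}{\sqrt N\ln^2(3l)} .$$

*Proof.* Follow the proof of Lemma 8 with $\varphi_i=x_iz_i$ and the pairs $(-1,1)$. Then $g_0=0$. If that proof ends with Lemma 7, take $X'=X$. Otherwise take $X'=y^{-1}(Y)$. On this set the function (13) vanishes and the optimal value is attained. ∎

## 5. Applications to particular feasible sets

Throughout this section $Z_i=[-1,1]$, and the integrands are such that $u_i(x)=x_i$.

**a) Boxes and budgets.** Let $\varphi_i=-|z_i-x_i|$ and $X\subset[-1,1]^l$, so that $l/2\le V\le l$. For a box with half-sides $t_i>0$, formula (18) gives
$$W=\sqrt{2/\pi}\,\Big(\sum_it_i^{2/3}\Big)^{3/2},$$
with $\lambda_i$ proportional to $t_i^{2/3}$. For the whole cube, both risks are of order $l^{3/2}/\sqrt N$ up to the logarithmic factor. This is the order that [8, Theorems 2 and 4] give, for densities bounded below, with $N_i=N/l$.

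For the budget set $\sum_i|x_i|\le1$, however, $W\le\sqrt{2l\ln(2l)}$. Thus $R_s(N)\le C\sqrt{l\ln(2l)/N}$. By (16) and Theorem 2, $R_v(N)$ is of the exact order $l/\sqrt N$.

**b) A logarithmic factor is necessary.** Let $l\ge4$, let $X$ consist of the $l$ unit coordinate vectors, and let $\varphi_i=x_iz_i$. At least half of the $\lambda_i$ are at most $2/l$, so (F2) gives $W\ge c\sqrt{l\ln l}$.

Given $g$, discard the points with $g(x)<\max g-2$. What remains is a bandit problem with at most $l$ arms and rewards in an interval of length 4. For rewards in $[0,1]$, Audibert and Bubeck [2] give a policy with expected cumulative regret at most $C\sqrt{lN}$. Returning the arm played at a uniformly chosen time yields $R_s(N)\le C\sqrt{l/N}$. Hence the exponent 2 in the lower bound for $R_s$ in Theorem 2 cannot be replaced by a number smaller than $1/2$.

**c) The supremum over $g$ is necessary.** Let $k\ge2$, $l=k^3$, $N=2l$, $\varphi_i=x_iz_i$ and $g=0$. Divide the indices into $k$ groups of size $k^2$. Let $X$ consist of the 0–1 vectors supported within one group. For each $\lambda$ some group has weight at most $1/k$, and therefore $W/\sqrt N\ge ck^2$.

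Every procedure with nonrandom sample sizes has worst-case expected loss at least $ck^2$. Indeed, some group receives at most $2k^2$ observations, so half of its indices receive at most four each. Let the variables of this group be signs with independent, uniformly chosen means $\pm1/2$, and let all other variables vanish. Each of those indices is then decided wrongly with probability at least $c$.

A sequential procedure does much better. In each group it draws $k$ indices independently and uniformly, observes each of them $k$ times, and averages the positive parts of the sample means. This average estimates $k^{-2}\sum(E\xi_i)_+$, the sum being taken over the group, with bias at most $k^{-1/2}$. By Hoeffding's inequality, the largest deviation of the $k$ averages from their means has expectation at most $C\sqrt{\ln k/k}$.

The procedure then selects the group with the largest average, observes each of its indices $k$ times, and puts $x_i=1$ when the new sample mean is positive. It uses $2l$ observations, and its expected loss is at most $Ck^2\sqrt{\ln k/k}$.

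Thus for $g=0$ sequential sampling reduces the error by a factor at least $c\,l^{1/6}/\sqrt{\ln l}$. By Theorem 2, a suitable first-stage term on the same feasible set removes this advantage, up to $\ln^2(3l)$.

## 6. Conclusion

We have determined the risks (2) of every problem of the form (1) up to logarithmic factors, for $N\ge2l$. For the worst first-stage term, neither sequential sampling nor a more refined estimator gains more than these factors over the empirical estimate of [8] with well-chosen sample sizes. In the same sense, estimating the optimal value alone is no easier than finding a good decision.

The closest earlier results concern linear objectives and come from the theory of pure exploration. Chen, Gupta, Li, Qiao and Wang [4] gave instance-dependent upper and lower bounds whose gap involves the logarithm of the number of feasible decisions. This logarithm can be of order $l$, and they showed that it is needed for particular families. The idea of allocating observations by minimizing a Gaussian width is due to Katz-Samuels, Jain, Karnin and Jamieson [9], and our upper bounds are of their type.

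For linear bandits, Maiti, Xu and Jamieson [10] characterized the minimax complexity of non-adaptive designs by such a width. They also showed that adaptivity saves only logarithmic factors on several specific action sets, and they constructed a set on which it saves a polynomial factor. Example c) follows their idea of estimating the value of each block before optimizing within one. To our knowledge, a Gaussian-width lower bound against all sequential procedures and for arbitrary feasible sets is new, even in the linear form of Corollary 1.

Two questions remain open. The best exponent of the logarithm for $R_s$ in Theorem 2 is only located between $1/2$ and $2$. Further, our unfavourable first-stage term depends on $N$ and is obtained by a random choice, and the risk for one prescribed $g$ is not characterized here.
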